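\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\ea}{\epsilon^{\rm adv}}
\newcommand{\da}{\delta^{\rm adv}}
\newcommand{\ra}{\rho_{\rm a}}
\newcommand{\Ha}{H_{\rm a}}
\newcommand{\Xa}{\widehat X^{\rm adv}}
\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bB}{\mathbb B}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\err}{\mathtt{err}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}

\title{The Price of Security in Multi-Dimensional\\ Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

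\begin{document}
\maketitle

\begin{abstract}
A learner minimizes a convex function of $d$ variables through a (noisy) gradient oracle. An adversary sees her queries but not the responses, and must find a nearly optimal point with probability at most $\da$. For one-dimensional and separable problems, this requirement is known to multiply the query complexity by at most $O(1/\da)$. We determine the multiplier for general convex functions, against arbitrary adversaries and in the worst case over priors. Under function error and at small error levels it is $\Theta(d\log(1/\da)/\da)$. The secure query complexity is therefore quadratic in the dimension, and our upper and lower bounds agree up to absolute constants for both Gaussian and exact oracles. In high dimension, security changes the convergence rate itself: the classical complexities $\eps^{-2}$ and $\eps^{-1}$ become $\eps^{-4}$ and $\eps^{-2}$. Under point error, in contrast, the multiplier does not grow with $d$. The lower bound comes from an adversary who merges many of the learner's decoys into one point that is good for all of them. The upper bound shows that Helly's theorem limits every such attack.
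\end{abstract}

\section{Introduction}

An iterative optimization method discloses its progress to anyone who can see where it queries. In federated learning, for example, each query is a model broadcast to the participants. A participant who keeps the broadcasts obtains a good model without paying for the training. A learner who wants to prevent this must spend queries on concealment, and the basic question is how many.

Tang, Ho and Liu~\cite{THL} posed this question as \emph{secure stochastic convex optimization}. The learner must reach error $\eps$, while the adversary may reach error $\ea$ with probability at most $\da$. For functions with growth exponent $\kappa$, they give the rate $1/(\da\eps^{(2\kappa-2)/\kappa})$ under function error, which is the non-secure rate times $1/\da$. Their protocol is one-dimensional, and their lower bound uses an adversary who outputs a random query. They leave two questions open: how the complexity depends on the dimension, and what happens against other adversaries.

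The factor $1/\da$ has a simple explanation. The learner hides the real optimization among $1/\da$ decoys, and the adversary has to guess which one is real. In this work we show that in higher dimensions he does not have to guess. An adversary who wants a model with small loss can look for a single point that is good for many candidates at once. For instance, any $1/\tau^2$ of the halfspaces $\{x:x_j\ge\tau\}$ have a common point in the unit ball, although no point lies in more than a small fraction of them when $d\gg1/\tau^2$.

Our main result determines the cost of defending against this. We use the Bayesian privacy notion of~\cite{TXX,XXY2}, allow every adversary, and take the worst case over priors that do not already give a good point away. Table~\ref{tab} summarizes the bounds. At small error levels, the price of security is $\Theta(d\log(1/\da)/\da)$. In high dimension, the factor $d$ is replaced by the dimension-free complexity of optimizing to the adversary's accuracy. When the two parties want comparable accuracies, this squares the usual rate. For point error we show that the price lies between $1/\da$ and $\log(1/\da)/\da$, independently of $d$.

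\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Setting & Non-secure & Secure (this paper)\\
\midrule
Gaussian oracle, small errors & $d\sigma^2\eps^{-(2\kappa-2)/\kappa}$ & $d^2\sigma^2\eps^{-(2\kappa-2)/\kappa}\,\log(1/\da)/\da$\\
Exact oracle, small errors & $d\log(1/\eps)$ & $d^2\log(1/\eps)\,\log(1/\da)/\da$\\
Exact oracle, large $d$, Lipschitz & $\eps^{-2}$ & $\eps^{-4}/\da$\\
Exact oracle, large $d$, $\kappa=2$ & $\eps^{-1}$ & $\eps^{-2}/\da$\\
\bottomrule
\end{tabular}
\caption{Query complexity under function error. The first two rows are tight up to constants. In the last two, $\ea$ is a large constant multiple of $\eps$, and the bounds are tight up to a factor $\log(1/\da)$. See Corollary~\ref{cor}.}
\label{tab}
\end{table}

The lower bound has three parts. The first is a general framework that multiplies the cost of one local optimization problem by the number of candidates the adversary can merge. The second is a family of convex sets in which any $dq\log q$ members can be pierced by $O(q)$ points, while no point is close to more than a small multiple of a $1/q$ fraction of the family. The third is a collection of local problems that the learner cannot solve simultaneously, so that merging helps only the adversary. For the upper bound, we draw decoys from the prior and bound how many of them can share a good point.

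\paragraph{Related work.}
Private sequential learning was introduced by Tsitsiklis, Xu and Xu~\cite{TXX} for binary search. Xu~\cite{Xu} and Xu, Xu and Yang~\cite{XXY1} established the multiplicative price $1/\da$ in the Bayesian setting. The latter work also treats noise and coordinatewise queries in several dimensions. The closest works to ours are~\cite{THL} and Xu, Xu and Yang~\cite{XXY2}. The second studies exact gradients, under a Dirichlet process prior in one dimension and under a minimax criterion for separable functions. It leaves general multi-dimensional convex functions open. Our results address that case in the Bayesian formulation, with the worst prior in place of a particular one.

Our geometric construction belongs to a line of lower bounds for $\varepsilon$-nets and VC-dimension, due to Pach and Tardos~\cite{PT}, Kupavskii, Mustafa and Pach~\cite{KMP}, and Csik\'os, Kupavskii and Mustafa~\cite{CKM}. The digit rectangles, the lift to four dimensions and the count $dq\log q$ come from there. We need in addition a depth bound that holds at every point and with a polynomial margin. We prove the piercing property with the pedestrian argument for increasing trails~\cite{GK}, attributed to Friedgut in~\cite{Wi}. Our upper bound combines sample compression~\cite{LW} with the projection argument behind the no-dimension Helly theorem~\cite{ABMT}. The local problems adapt standard oracle lower bounds~\cite{NY,RR,BGP}, and we conceal them under a maximum as in~\cite{THL}.

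\section{Problem Formulation}

A problem class is a triple $\cP=(\cX,\cF,\phi)$ consisting of a domain, a set of convex functions and an oracle. The learner adaptively submits at most $T$ queries in $\cX$, receives the responses for an unknown $f\in\cF$, and outputs $\widehat X\in\cX$. The adversary outputs $\Xa\in\cX$, a randomized function of the queries alone. The \emph{function error} is $\err(x,f)=f(x)-f^*$, and the \emph{point error} is $\err(x,f)=\|x-x_f^*\|$. We use function error unless stated otherwise.

We write $\bB(x,r)$ for a closed Euclidean ball, $\log$ for the natural logarithm, and $c,C$ for positive absolute constants. All priors and strategies are assumed measurable.

\paragraph{Objective.}
The learner has two requirements.

\begin{defn}[Accuracy]
An algorithm is $\eps$-accurate if $\bP(\err(\widehat X,f)\ge\eps)\le1/4$ for every $f\in\cF$.
\end{defn}

\begin{defn}[Privacy]
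An algorithm is $(\ea,\da)$-private under a prior $\pi$ on $\cF$ if, for $f\sim\pi$, every adversary satisfies $\bP(\err(\Xa,f)\le\ea)\le\da$. The adversary may depend on $\pi$ and on the algorithm.
\end{defn}

\begin{rmk}
Privacy cannot hold for every fixed $f$ and every adversary, because a constant guess is right for some $f$~\cite{XXY2}. The revised version of~\cite{THL} handles this by restricting the adversary. We instead average over a prior, as in~\cite{TXX,XXY2}, and leave the adversary unrestricted.
\end{rmk}

If some fixed point has error at most $\ea$ with prior probability above $\da$, then no algorithm is private. We exclude such priors, with a factor of two to spare.

\begin{defn}[Secure query complexity]
A prior $\pi$ is \emph{admissible} if $\pi\{f:\err(x,f)\le2\ea\}\le\da/2$ for every $x\in\cX$. The secure query complexity $T_\cP$ is the least $T$ such that, for every admissible $\pi$, some algorithm with at most $T$ queries is $\eps$-accurate and $(\ea,\da)$-private under $\pi$.
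\end{defn}

\subsection{Problem Classes}

\paragraph{Functions.}
The domain is $\cX=\bB(0,1/2)\subset\bR^d$, which has diameter one in every dimension. Fix $\kappa\ge2$ and $\lambda\in[0,1/2]$. The class $\cF$ consists of the convex $1$-Lipschitz functions with a designated minimizer $x_f^*$ such that
\[
f(x)-f^*\ge\lambda\|x-x_f^*\|^\kappa\qquad\text{for all }x\in\cX .
\]
The choice $\lambda=0$ gives all convex $1$-Lipschitz functions.

\paragraph{Oracle.}
Each $f$ comes with a fixed choice of subgradients $g_f(x)$ of norm at most one. The oracle returns $(f(x)+Z_1,\,g_f(x)+Z_2)$, with fresh independent noise $Z_1\sim\mathcal N(0,\sigma^2)$ and $Z_2\sim\mathcal N(0,\sigma^2I_d)$. The choice $\sigma=0$ gives the exact oracle.

\paragraph{Scales.}
For $0<t\le1$ define
\[
\rho(t)=\min\{1,(t/\lambda)^{1/\kappa}\},\qquad H(t)=(\rho(t)/t)^2,
\]
with $\rho\equiv1$ if $\lambda=0$. Every point of error at most $t$ lies within $\rho(t)$ of $x_f^*$. The quantity $H(t)$ is the classical dimension-free complexity of reaching error $t$. It equals $t^{-2}$ if $\lambda=0$, and $\lambda^{-2/\kappa}t^{-(2\kappa-2)/\kappa}$ if $t\le\lambda$. Since $\lambda\rho(t)^\kappa\le t$, and since $\rho^2$ is concave and nondecreasing,
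\begin{align}
\lambda\tau^\kappa&\le t\tau/\rho(t) &&(0\le\tau\le\rho(t)),\label{eq:chord}\\
(t'/t)H(t')\le H(t)&\le(t'/t)^2H(t') &&(t\le t'\le1).\label{eq:H}
\end{align}
Note that $H(1)=1$. We abbreviate $\ra=\rho(\ea)$ and $\Ha=H(\ea)$.

\section{Lower Bounds on Secure Query Complexity}

For the function-error lower bound we assume
\begin{gather}
d\ge12,\qquad \da\le1/16,\qquad \ea\le2^{-38},\qquad \eps\le2^{-38}\ea,\label{eq:A1}\\
\ra\le2(\da)^{1/d},\qquad \rho(\eps)\le2(\da)^{1/d}\ra .\label{eq:A2}
\end{gather}
We have not optimized the constants. Condition~\eqref{eq:A2} leaves room for decoys in the domain. It holds automatically if $d\ge\log_2(1/\da)$. For $\lambda>0$, it also holds in any fixed dimension once $\ea$ and $\eps/\ea$ are small. By~\eqref{eq:H} and~\eqref{eq:A1},
\begin{equation}\label{eq:big}
\Ha\ge2^{38},\qquad H(\eps)\ge2^{38}\Ha .
\end{equation}
Put $r=2^{-12}\rho(\eps)$ and $d_1=\lfloor d/3\rfloor$. Let $E\subset\bR^d$ be the subspace on which the last $d_1$ coordinates vanish.

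\subsection{A framework for merging attacks}

\paragraph{Hard instances.}
An instance has a coarse parameter $j$ and a fine parameter $\theta$. The coarse parameter is all that the adversary needs. The learner also needs $\theta$, and she can learn it only inside a small ball determined by $j$. The next two definitions describe these two levels.

\begin{defn}[Layout]
A \emph{layout with merging number $s$} consists of closed convex sets $K_1,\dots,K_M\subset\cX$ and centers $c_1,\dots,c_M$ with the following properties.
\begin{itemize}
\item[(L1)] The balls $B_j=\bB(c_j,r)$ are disjoint, $B_j\subset K_j$, and $\diam K_j\le\ra/8$.
\item[(L2)] No point is within distance $2\ea$ of more than $\da M/2$ of the sets.
\item[(L3)] For every $S\subset[M]$ there is a set $P(S)\subset\cX$ of at most $1/(8\da)+|S|/s$ points that meets $K_j\cap(c_j+E)$ for all $j\in S$.
\end{itemize}
\end{defn}

\begin{defn}[Local family]
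A \emph{local family of cost $N>0$} consists of convex $1$-Lipschitz functions $h_\theta$ on $\bR^d$, with chosen subgradients, indexed by a finite set $\Theta\subset\bB(0,r)$, with the following properties.
\begin{itemize}
\item[(F1)] We have $h_\theta(\theta)=0$ and $h_\theta(z)\ge\eps\|z-\theta\|/\rho(\eps)$ for all $z$. Also $h_\theta\le\ea$ on $E\cap\bB(0,\ra/8)$.
\item[(F2)] If $\|z\|>r$, the value and the subgradient at $z$ do not depend on $\theta$.
\item[(F3)] If $\theta$ is uniform, any algorithm making fewer than $N$ oracle calls to $h_\theta$ outputs a point with $h_\theta(z)<\eps$ with probability at most $1/2$.
\end{itemize}
\end{defn}

Given both objects, define
\begin{equation}\label{eq:f}
f_{j,\theta}(x)=\max\Big\{h_\theta(x-c_j),\ \frac{2\ea}{\ra}\big(\|x-c_j\|-r\big),\ \dist(x,K_j)\Big\}.
\end{equation}
The subgradient is taken from the first term that attains the maximum. Let $\pi$ be the law of $f_{J,\theta}$, where $J\in[M]$ and $\theta\in\Theta$ are independent and uniform.

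\begin{lem}\label{lem:valid}
Each $f_{j,\theta}$ belongs to $\cF$, has minimum value $0$, and is at most $\ea$ on $K_j\cap(c_j+E)$. The prior $\pi$ is admissible.
\end{lem}

\paragraph{The merging adversary.}
Let $T_j$ be the number of queries in $B_j$. The adversary forms the list $S=\{j:T_j\ge N\}$ and outputs a uniformly random point of $P(S)$, or any point if $S$ is empty. The list often contains the truth.

\begin{lem}\label{lem:list}
For every $\eps$-accurate algorithm, $\bP(J\in S)\ge1/4$.
\end{lem}

Both lemmas are proved in Appendix~\ref{app:lemmas}. Together they give the following bound.

\begin{thm}\label{thm:frame}
If there exist a layout with merging number $s$ and a local family of cost $N$, then $T_\cP\ge sN/(8\da)$.
\end{thm}

\begin{proof}
Consider an accurate algorithm that makes at most $T$ queries and is private under $\pi$. The balls $B_j$ are disjoint, so $|S|\le T/N$. If $J\in S$, then some point of $P(S)$ has error at most $\ea$, by (L3) and Lemma~\ref{lem:valid}. Lemma~\ref{lem:list} now gives
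\[
\da\ge\frac14\Big(\frac1{8\da}+\frac{T}{sN}\Big)^{-1},
\]
which rearranges to the claim.
\end{proof}

\subsection{Deriving the lower bounds}

\paragraph{Convex sets that can be merged.}
We need a family in which every point has small depth, although every small subfamily is easy to pierce. The second property must hold for \emph{all} subfamilies, because the learner chooses her decoys.

\begin{lem}\label{lem:cube}
For all integers $m,n,s\ge1$ there are $mn2^{n-1}$ nonempty polytopes $W_j$ in the unit ball of $\bR^{4m}$ such that:
\begin{itemize}
\item[(i)] no point is within distance $\Delta_0=1/(32\cdot25^n\sqrt m)$ of more than $2s$ of them;
\item[(ii)] every subfamily $S$ can be pierced by at most $2^n+|S|/s$ points.
\end{itemize}
\end{lem}

We take $s$ to be a small multiple of $mn$, attach a private ball to each polytope, and place copies of the result across the domain.

\begin{lem}\label{lem:layout}
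Under \eqref{eq:A1} and \eqref{eq:A2}, there is a layout with merging number
\[
s\ge c\min\{d,\Ha\}\,\log\big(2+\min\{1/\da,\Ha/d\}\big).
\]
\end{lem}

\paragraph{Local problems.}
Define
\[
N_*=d\sigma^2H(\eps)+\min\{d,H(\eps)\}\,\log\Big(2+\frac{H(\eps)}{\max\{d,\Ha\}}\Big).
\]

\begin{lem}\label{lem:local}
Under \eqref{eq:A1}, there is a local family of cost at least $cN_*$.
\end{lem}

Substituting Lemmas~\ref{lem:layout} and~\ref{lem:local} into Theorem~\ref{thm:frame} proves our main lower bound.

\begin{thm}[Function error]\label{thm:lower}
Under \eqref{eq:A1} and \eqref{eq:A2}, for every $\sigma\ge0$,
\[
T_\cP\ \ge\ c\,N_*\cdot\frac{\min\{d,\Ha\}}{\da}\,\log\Big(2+\min\Big\{\frac1{\da},\frac{\Ha}{d}\Big\}\Big).
\]
\end{thm}

For comparison, the same argument without merging gives a bound for point error. Its proof is in Appendix~\ref{app:point}.

\begin{thm}[Point error]\label{thm:point}
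Let $d\ge12$, $\lambda>0$, $\da\le1/16$ and $128\eps\le\ea\le(\da)^{1/d}/64$. Under point error,
\[
T_\cP\ge\frac{c\,d\sigma^2}{\da\lambda^2(128\eps)^{2\kappa-2}} .
\]
\end{thm}

\section{A Matching Secure Optimization Strategy}

Let $\mathcal A_0$ be any $\eps$-accurate algorithm with $T_0$ queries. The following protocol uses $\mathcal A_0$ as a black box and needs only the ability to sample from $\pi$.
\begin{enumerate}
\item Draw $J$ uniformly from $[L]$. For each $i\ne J$, draw an independent decoy $f_i\sim\pi$.
\item For $i=1,\dots,L$, run a fresh copy of $\mathcal A_0$ and submit all of its queries to the oracle. Give copy $J$ the real responses. Give each other copy simulated noisy responses for $f_i$.
\item Return the output of copy $J$.
\end{enumerate}

The adversary cannot tell which copy is real. His best strategy is therefore to find a point that is good for as many copies as possible. The next lemma bounds that number.

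\begin{lem}\label{lem:depth}
Let $\da\le1/16$ and $\ea\le1$, and let $\pi$ be admissible. Put $k=1+\min\{d,\lfloor\Ha\rfloor\}$ for function error, and $k=1$ for point error. Put
\[
t=k\lceil6\log(2/\da)\rceil,\qquad L=\lceil4t/\da\rceil .
\]
For independent $f_1,\dots,f_L\sim\pi$, the depth $D=\max_{x\in\cX}|\{i:\err(x,f_i)\le\ea\}|$ satisfies $\bE D\le\da L$.
\end{lem}

\begin{thm}\label{thm:upper}
In the setting of Lemma~\ref{lem:depth}, the protocol is $\eps$-accurate and $(\ea,\da)$-private under $\pi$. Hence, for all $d\ge1$,
\begin{align*}
T_\cP&\le C\,T_0\min\{d,\Ha\}\,\frac{\log(1/\da)}{\da}&&\text{for function error},\\
T_\cP&\le C\,T_0\,\frac{\log(1/\da)}{\da}&&\text{for point error}.
\end{align*}
Let $\eps\le1/2$. For function error, one can take $T_0\le C(1+d\sigma^2)H(\eps)$, and also $T_0\le Cd\log(1/\eps)$ if $\sigma=0$. For point error with $\lambda>0$, one can take $T_0\le C(1+d\sigma^2)/(\lambda^2\eps^{2\kappa-2})$.
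\end{thm}

The proof is in Appendix~\ref{app:upper}. Comparing Theorems~\ref{thm:lower} and~\ref{thm:upper} gives the rates in Table~\ref{tab}.

\begin{cor}\label{cor}
Assume \eqref{eq:A1} and \eqref{eq:A2}. Under function error, the following hold with absolute constants.
\begin{itemize}
\item[(a)] If $\Ha\ge d/\da$ and $d\sigma^2\ge1$, then
\[
T_\cP=\Theta\Big(d^2\sigma^2H(\eps)\,\frac{\log(1/\da)}{\da}\Big).
\]
\item[(b)] If $\Ha\ge d/\da$, $\sigma=0$ and $\eps\le(\ea)^2$, then
\[
T_\cP=\Theta\Big(d^2\log(1/\eps)\,\frac{\log(1/\da)}{\da}\Big).
\]
\item[(c)] If $d\sigma^2\ge1$ or $d\ge H(\eps)$, then $cU\le T_\cP\le CU\log(1/\da)$, where
\[
U=(1+d\sigma^2)H(\eps)\min\{d,\Ha\}/\da .
\]
\end{itemize}
\end{cor}

\begin{proof}
In (a) and (c) we have $N_*\ge c(1+d\sigma^2)H(\eps)$. In (b), inequality~\eqref{eq:H} gives $H(\eps)/\Ha\ge\ea/\eps\ge\eps^{-1/2}$, so $N_*\ge cd\log(1/\eps)$. In each case $N_*\ge cT_0$, and the two theorems apply.
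\end{proof}

\begin{rmk}
The proportional-sampling adversary of~\cite{Xu,THL} outputs a uniformly random query. He is already defeated by $L=\lceil2/\da\rceil$ copies. Indeed, his query comes from the real copy with probability at most $\da/2$. Otherwise it is independent of $f$, and by admissibility it succeeds with probability at most $\da/2$. Thus, in cases (a) and (b), security against all adversaries costs a factor $\Omega(d\log(1/\da))$ more than security against this one.
\end{rmk}

\section{Discussions and Future Directions}

The price of security depends on what the adversary wants. Keeping him far from the minimizer costs about $1/\da$ optimization runs in any dimension. Keeping him from every point of small loss costs a further factor equal to a Helly number of the sublevel sets.

Several questions remain. In high dimension, our bounds differ by a factor $\log(1/\da)$, and the same gap remains for point error. Our lower bound concerns the worst admissible prior, and structured priors can be much cheaper. It would be useful to know which priors arising in applications allow merging. Finally, our protocol assumes that the learner can sample from the prior the adversary holds. The lower bound applies without that assumption, but the upper bound does not.

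\section*{Broader Impact}

These results are theoretical. They indicate that a system which hides a model among decoys should be tested against combinations of the exposed models, and not only against attempts to pick out the real one. The same observation could be used to attack systems that were not designed with this in mind.

\appendix

\section{Missing Proofs}\label{app:lemmas}

We use the standard \emph{packing bound}: a ball of radius $a$ in $\bR^k$ contains at least $(a/b)^k$ points at mutual distances greater than $b$. It follows by taking a maximal such set and comparing volumes.

\subsection{Proof of Lemma~\ref{lem:valid}}

All three terms in~\eqref{eq:f} are convex and $1$-Lipschitz, since $2\ea/\ra=2/\sqrt{\Ha}\le1$. Their maximum is nonnegative and vanishes at $x^*=c_j+\theta\in B_j$. To check the growth condition, let $\tau=\|x-x^*\|\le1$.
\begin{itemize}
\item If $\tau\le\rho(\eps)$, the first term is at least $\eps\tau/\rho(\eps)\ge\lambda\tau^\kappa$, by (F1) and~\eqref{eq:chord}.
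\item If $\rho(\eps)<\tau\le\ra$, then $\|x-c_j\|-r\ge\tau-2r\ge\tau/2$. The second term is at least $\ea\tau/\ra\ge\lambda\tau^\kappa$.
\item If $\tau>\ra$, the third term is at least $\tau-\diam K_j\ge\tau/2\ge\lambda\tau^\kappa$.
\end{itemize}
Hence $f_{j,\theta}\in\cF$.

On $K_j\cap(c_j+E)$ we have $\|x-c_j\|\le\ra/8$, so the three terms are at most $\ea$, $\ea/4$ and $0$. Finally, $f_{j,\theta}(x)\le2\ea$ implies $\dist(x,K_j)\le2\ea$. Admissibility therefore follows from (L2). \qed

\subsection{Proof of Lemma~\ref{lem:list}}

Fix $j$. On $B_j$ the first term of~\eqref{eq:f} attains the maximum, so a query there can be answered with one oracle call to $h_\theta$. By (F2), a query outside $B_j$ can be answered without knowing $\theta$.

Simulate the learner in this way, and abort just before the number of calls to $h_\theta$ would reach $N$. If the run finishes, output $\widehat X-c_j$. Since $h_\theta(x-c_j)\le f_{j,\theta}(x)$, the output satisfies $h_\theta<\eps$ with probability at least $3/4-\bP(T_j\ge N\mid J=j)$. By (F3), this quantity is at most $1/2$. Averaging over $j$ proves the lemma. \qed

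\subsection{Proof of Lemma~\ref{lem:cube}}

\paragraph{Walks in the cube.}
For $a,b\in\{0,1\}^n$, the \emph{walk} $(a,b)$ visits the vertices
\[
v_k=(b_1,\dots,b_k,a_{k+1},\dots,a_n),\qquad k=0,\dots,n .
\]
An \emph{edge} in direction $k$ is a pair $e=(k,z)$ with $z\in\{0,1\}^n$ and $z_k=0$. Its other endpoint $z^+$ is obtained by setting bit $k$ to one. There are $n2^{n-1}$ edges. The walk \emph{climbs} $e$ if $v_{k-1}=z$ and $v_k=z^+$. Equivalently, $b$ agrees with $z^+$ in positions $1,\dots,k$, and $a$ agrees with $z$ in positions $k,\dots,n$.

Put $\xi(b)=\sum_ib_i5^{-i}$ and $\zeta(a)=\sum_ia_i5^{-(n+1-i)}$. Both lie in $[0,1/4]$. Define
\[
Q_e(a,b)=25^{k}\big(\xi(b)-\xi(z^+)\big)^2+25^{n+1-k}\big(\zeta(a)-\zeta(z)\big)^2 .
\]
Two base-$5$ fractions with digits in $\{0,1\}$ differ by at most $\frac14 5^{-k}$ if their first $k$ digits agree, and by at least $\frac34 5^{-k}$ otherwise. Therefore
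\begin{equation}\label{eq:gap}
Q_e(a,b)\le\tfrac18\ \text{ if $(a,b)$ climbs $e$},\qquad Q_e(a,b)\ge\tfrac9{16}\ \text{ otherwise}.
\end{equation}
Moreover, $Q_e$ is an affine function of $\varphi(a,b)=(\xi(b),\xi(b)^2,\zeta(a),\zeta(a)^2)$, and its four linear coefficients have absolute value at most $25^n$.

\paragraph{The polytopes.}
The indices are the pairs $j=(l,e)$, where $l\in[m]$ and $e$ is an edge. A \emph{tour} is an $m$-tuple $\omega=(\omega_1,\dots,\omega_m)$ of walks. It climbs $(l,e)$ if $\omega_l$ climbs $e$. Let $\Omega$ be the set of tours that climb at most $s$ indices, and put
\[
\Phi(\omega)=m^{-1/2}\big(\varphi(\omega_1),\dots,\varphi(\omega_m)\big),\qquad
W_j=\conv\{\Phi(\omega):\omega\in\Omega\text{ climbs }j\}.
\]
These sets lie in the unit ball. They are nonempty, because the walk $(z,z^+)$ climbs only $e$ and a constant walk climbs nothing.

For $j=(l,e)$, there is an affine function $Q_j$ on $\bR^{4m}$ with $Q_j(\Phi(\omega))=Q_e(\omega_l)$ and Lipschitz constant at most $2\cdot25^n\sqrt m$. By~\eqref{eq:gap}, $Q_j\le1/8$ on $W_j$.

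\paragraph{Proof of (i).}
Suppose $x$ is within $\Delta_0$ of $W_j$ for all $j$ in a nonempty set $I$. Choose $x'\in\conv\Phi(\Omega)$ within $\Delta_0$ of $x$, and write $x'=\bE\,\Phi(\omega)$ for a random $\omega\in\Omega$. For each $j\in I$, the point $x'$ is within $2\Delta_0$ of $W_j$. Thus
\[
\bE\,Q_j(\Phi(\omega))=Q_j(x')\le\tfrac18+4\cdot25^n\sqrt m\,\Delta_0=\tfrac14 .
\]
Since $Q_j(\Phi(\omega))\ge0$, Markov's inequality and~\eqref{eq:gap} show that $\omega$ climbs $j$ with probability at least $5/9$. But $\omega$ climbs at most $s$ indices, so $|I|\le9s/5\le2s$.

\paragraph{Proof of (ii).}
For each $l\in[m]$, place one walker on every vertex of a copy of the cube. For $k=1,\dots,n$ in turn, exchange the walkers at the two ends of each edge $e$ in direction $k$ with $(l,e)\in S$. These edges form a matching, so every vertex always holds exactly one walker. Each walker follows a walk and crosses only edges of $S$. Each edge of $S$ is climbed by exactly one walker.

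For $a\in\{0,1\}^n$, let $\omega^a$ be the tour formed by the $m$ walkers that start at $a$, and let $S_a$ be the set of indices it climbs. The sets $S_a$ partition $S$. Order $S_a$ first by $l$ and then by direction, and cut it into $\lceil|S_a|/s\rceil$ consecutive pieces of size at most $s$.

Each piece is exactly the set climbed by some tour. To see this, suppose the piece contains the edges of $\omega^a_l$ with directions from $k$ to $k'$. Replace $\omega^a_l$ by the walk $(v_{k-1},v_{k'})$, which makes the same moves in steps $k,\dots,k'$ and no others. In the copies that the piece does not meet, use constant walks. The resulting tour lies in $\Omega$, so its image under $\Phi$ belongs to every polytope of the piece. The total number of pieces is at most $2^n+|S|/s$. \qed

\subsection{Proof of Lemma~\ref{lem:layout}}

Put $R=\ra/128$ and $\Delta=2\ea$. Then $r\le R/32$, and $\Delta\le R$ by~\eqref{eq:big}. By the packing bound and~\eqref{eq:A2}, the ball $\bB(0,1/4)$ contains at least $(4/\ra)^d\ge2^d/\da$ \emph{sites} at mutual distances greater than $8R$. Every set we construct lies within $3R$ of a site. It is therefore contained in $\cX$ and has diameter at most $\ra/8$. Also, no point is within $\Delta$ of sets belonging to two different sites.

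\paragraph{Parameters.}
Let $m=\min\{\lfloor d/12\rfloor,\lfloor2^{-38}\Ha\rfloor\}\ge1$. Let $n\ge1$ be the largest integer such that
\begin{equation}\label{eq:n}
2^{10(n-1)}\le\min\Big\{\frac1{16\da},\ \frac{2^{-38}\Ha}{m}\Big\}.
\end{equation}
Then $m\ge c\min\{d,\Ha\}$ and $n\ge c\log(2+\min\{1/\da,\Ha/d\})$. It suffices to achieve $s\ge mn/256$.

If $mn<128$, take balls of radius $r$ around $\lceil2/\da\rceil$ sites. They form a layout with $s=1$, where $P(S)$ consists of the centers. From now on let $mn\ge128$ and $s=\lfloor mn/128\rfloor$.

\paragraph{The sets at one site.}
Take the site as the origin, and write $x=(w,y,v)$ with $w,v\in\bR^{d_1}$ and $y\in\bR^{d-2d_1}$. Since $4m\le d_1$, we can place the scaled polytopes $V_j=RW_j$ of Lemma~\ref{lem:cube} in the $w$-space. By~\eqref{eq:n}, $\Ha\ge2^{28}\,625^n\,m$, which is equivalent to
\begin{equation}\label{eq:margin}
R\Delta_0\ge2\Delta .
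\end{equation}

The number of polytopes is $M'=mn2^{n-1}\le m4^{n-1}$. Choose vectors $y_1,\dots,y_{M'}$ of norm $R$ in the $y$-space, at mutual distances greater than $8r$. To see that this is possible, pack a ball of radius $R$ and dimension $d-2d_1-1\ge d/4$, and lift the points to a hemisphere. By~\eqref{eq:A2} and~\eqref{eq:n}, this gives at least
\[
\Big(\frac R{8r}\Big)^{d/4}=\Big(\frac{4\ra}{\rho(\eps)}\Big)^{d/4}\ge2^{d/4}(\da)^{-1/4}\ge m4^{n-1}
\]
points. Pick any $w_j\in V_j$, and set
\[
c_j=(w_j,y_j,0),\qquad K_j=\conv\big((V_j\times\{0\}\times\{0\})\cup\bB(c_j,r)\big).
\]
These sets lie within $3R$ of the origin and satisfy (L1).

We claim that no point $x$ is within $\Delta$ of more than $2s$ of them. If $\dist(x,K_j)\le\Delta$, then convexity of $V_j$ gives
\[
x=(w_j',\,t_jy_j,\,0)+\eta_j,\qquad w'_j\in V_j,\quad t_j\in[0,1],\quad\|\eta_j\|\le t_jr+\Delta .
\]
Suppose this holds for two indices $i\ne j$, with $t_i\le t_j$. Because $\|y_i\|=\|y_j\|$,
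\[
8rt_j\le t_j\|y_j-y_i\|\le\|t_jy_j-t_iy_i\|+(t_j-t_i)\|y_i\|\le2\|t_jy_j-t_iy_i\|\le4t_jr+4\Delta .
\]
Hence $t_ir\le t_jr\le\Delta$, and the $w$-part of $x$ is within $2\Delta$ of both $V_i$ and $V_j$. So if $x$ is within $\Delta$ of at least two sets, its $w$-part is within $2\Delta$ of all the corresponding polytopes. The claim follows from~\eqref{eq:margin} and Lemma~\ref{lem:cube}(i).

\paragraph{Copies.}
By~\eqref{eq:n}, $2^n\le1/(8\da)$. Place translates of this family at $g=\lfloor2^{-n}/(8\da)\rfloor$ sites, so that
\[
\frac1{16\da}\le g2^n\le\frac1{8\da}.
\]
The total number of sets is $M=g2^nmn/2\ge mn/(32\da)\ge4s/\da$. Thus $2s\le\da M/2$, which proves (L2).

For (L3), apply Lemma~\ref{lem:cube}(ii) at each site. This uses at most $g2^n+|S|/s$ points in total. Relative to its site, each point has the form $(w,0,0)$, so it differs from every center at that site by a vector in $E$. \qed

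\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

We construct one family for each term of $N_*$ and use the one with the larger cost.

\paragraph{The noise term.}
Assume $\sigma>0$. Put $u=r/8$ and $\gamma=4\eps/u=2^{17}/\sqrt{H(\eps)}$. Let $\Theta\subset\bB(0,u)$ consist of $2^d$ points at mutual distances greater than $u/2$. Define
\begin{equation}\label{eq:noisy}
h_\theta(z)=\gamma\max\{2\|z\|-2u,\ \|z-\theta\|\}.
\end{equation}
This function vanishes at $\theta$ and is at least $\gamma\|z-\theta\|$. Its Lipschitz constant is at most $2\gamma\le1/\sqrt{\Ha}=\ea/\ra$, by~\eqref{eq:big}. These facts give (F1). If $\|z\|>3u$, the first term is strictly larger than the second, which gives (F2).

At any point, two members of the family have values within $\gamma$ of each other and subgradients within $4\gamma$. The KL divergence between their responses is thus at most $9\gamma^2/\sigma^2$. By the chain rule, fewer than $N$ calls give at most $9N\gamma^2/\sigma^2$ mutual information about $\theta$. Take
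\begin{equation}\label{eq:N}
N=\frac{d\sigma^2\log2}{36\gamma^2}.
\end{equation}
Fano's inequality bounds the probability of identifying $\theta$ by $1/4+1/d\le1/2$. A point with $h_\theta(z)<\eps$ is within $u/4$ of $\theta$ and identifies it. This proves (F3), with $N\ge cd\sigma^2H(\eps)$.

\paragraph{The noiseless term: construction.}
Let $\nu=\min\{d_1,\lfloor2^{-38}H(\eps)\rfloor\}\ge4$. Write $z=(z',v)$, where $v$ consists of the last $\nu$ coordinates, and define the norm
\[
|z|=\max\{\|z'\|,\sqrt\nu\,\|v\|_\infty\}.
\]
Then $\|z\|/\sqrt2\le|z|\le\sqrt\nu\|z\|$, and $|z|=\|z\|$ on $E$. Let $\Lambda$ be the largest integer with
\[
2^{24}\,256^\Lambda\max\{\nu,\Ha\}\le H(\eps).
\]
By~\eqref{eq:big}, $\Lambda\ge1$. Put $\gamma=16^\Lambda\eps/r$, so that $\gamma\le1/\sqrt{\max\{\nu,\Ha\}}$.

Let $u_l=8^{-l}r$. For sign vectors $\alpha_1,\dots,\alpha_\Lambda\in\{\pm1\}^\nu$, set $\theta_0=0$ and $\theta_l=\theta_{l-1}+(0,u_l\alpha_l/\sqrt\nu)$. The parameter is $\theta=\theta_\Lambda$. Note that $|\theta-\theta_{l-1}|\le8u_l/7$, and that distinct sign sequences give parameters at $|\cdot|$-distance at least $2u_\Lambda$. Define
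\[
\psi_l(z)=2^{-l}|z-\theta_l|-3\sum_{i=l+1}^\Lambda2^{-i}u_i,\qquad h_\theta=\gamma\max_{0\le l\le\Lambda}\psi_l .
\]
To choose a subgradient, take the smallest maximizing $l$. Within the norm, prefer the $z'$ part, and then the smallest maximizing coordinate of $v$. The function $h_\theta$ is $\gamma$-Lipschitz for $|\cdot|$, and hence $1$-Lipschitz for $\|\cdot\|$. We have
\begin{equation}\label{eq:diff}
\psi_{l-1}(z)-\psi_l(z)=2^{-l}\big(2|z-\theta_{l-1}|-|z-\theta_l|-3u_l\big).
\end{equation}

At $z=\theta$ all these differences are negative, so $h_\theta(\theta)=\gamma\psi_\Lambda(\theta)=0$. Also
\begin{equation}\label{eq:cone}
h_\theta(z)\ge\gamma\psi_\Lambda(z)=\eps|z-\theta|/u_\Lambda\ge\eps\|z-\theta\|/\rho(\eps).
\end{equation}
On $E\cap\bB(0,\ra/8)$ we have $h_\theta(z)\le\gamma|z-\theta|\le\gamma\ra\le\ea$. This proves (F1).

If $|z-\theta_{l-1}|>u_{l-1}/2=4u_l$, then~\eqref{eq:diff} is positive and $|z-\theta_l|>3u_l>u_l/2$. By induction,
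\begin{equation}\label{eq:dom}
|z-\theta_l|>u_l/2\quad\Longrightarrow\quad\psi_l(z)>\psi_{l+1}(z)>\dots>\psi_\Lambda(z).
\end{equation}
The case $l=0$ gives (F2), since $\|z\|>r$ implies $|z|>r/2$.

\paragraph{The noiseless term: cost.}
We answer a query $z$ exactly while reading few of the $\nu\Lambda$ independent signs. Noise can be added afterwards.

Start at level $l=1$. At level $l$, the point $\theta_{l-1}$ is known. For $i\in[\nu]$ and $b\in\{\pm1\}$, let $D(i,b)$ be the value that $\sqrt\nu\,|v_i-(\theta_l)_i|$ would take if $\alpha_{l,i}=b$, where $(\theta_l)_i$ is the $i$-th of the last $\nu$ coordinates. Scan the pairs $(i,b)$ in decreasing order of $D(i,b)$, breaking ties by smaller $i$. For each pair read $\alpha_{l,i}$, and end the scan at the first pair with $\alpha_{l,i}=b$. This determines $\psi_l(z)$ and its chosen subgradient.

If $|z-\theta_l|>u_l/2$ or $l=\Lambda$, the response is determined by~\eqref{eq:dom}, and we stop. Otherwise the scan has passed every pair with $D(i,b)\ge u_l$. Each $i$ has such a pair, because $D(i,1)+D(i,-1)\ge2u_l$. So $\theta_l$ is now known, and we continue to level $l+1$.

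The first pair scanned for a given $i$ has $D(i,b)\ge u_l$, so a match there ends the whole query. Hence each sign that has never been read before ends the query with conditional probability at least $1/2$. A query therefore reads at most two new signs in expectation.

Take $N=\nu\Lambda/16$. By Markov's inequality, fewer than $N$ queries read half or more of the signs with probability at most $1/4$. Otherwise at least two signs remain unread, and $\theta$ can be guessed with probability at most $1/4$. By~\eqref{eq:cone}, a point with $h_\theta(z)<\eps$ satisfies $|z-\theta|<u_\Lambda$ and identifies $\theta$. This proves (F3). By the choice of $\nu$ and $\Lambda$, the cost $N$ is at least a constant times the second term of $N_*$. \qed

\subsection{Proof of Lemma~\ref{lem:depth}}

Let $p=\da/2$ and $A_i=\{x\in\cX:\err(x,f_i)\le\ea\}$. These sets are compact and convex. For nonempty $I\subset[t]$, let $x_I$ be the projection of $x^*_{f_{\min I}}$ onto $\bigcap_{i\in I}A_i$, or $0$ if the intersection is empty. The point $x_I$ depends only on $(f_i)_{i\in I}$.

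\paragraph{Compression.}
We claim that if $A_1,\dots,A_t$ have a common point, then some $I$ with $|I|\le k$ satisfies
\begin{equation}\label{eq:compress}
\err(x_I,f_i)\le2\ea\qquad\text{for all }i\in[t].
\end{equation}
For point error, $I=\{1\}$ works by the triangle inequality. For function error, put $a=x^*_{f_1}$. We give two choices of $I$, both containing $1$.

First, let $x_0=x_{[t]}$. If $x_0=a$, take $I=\{1\}$. Otherwise, the open ball of radius $\|x_0-a\|$ around $a$ and the sets $A_1,\dots,A_t$ have no common point. By Helly's theorem, some $d+1$ or fewer of these convex sets have no common point, and the ball must be one of them. Let $I$ consist of $1$ and the indices of the others. Then $|I|\le d+1$, and $x_I=x_0$ by uniqueness of the projection.

Second, start from $I=\{1\}$, where $x_I=a$. While some $i$ has $\dist(x_I,A_i)>\ea$, replace $I$ by $I'=I\cup\{i\}$. The projection inequality gives
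\[
\|x_{I'}-a\|^2\ge\|x_I-a\|^2+\|x_{I'}-x_I\|^2>\|x_I-a\|^2+(\ea)^2 .
\]
All these points lie in $A_1\subset\bB(a,\ra)$, so there are at most $\lfloor\Ha\rfloor$ steps. At the end, \eqref{eq:compress} holds because each $f_i$ is $1$-Lipschitz. The smaller of the two choices proves the claim.

\paragraph{Counting.}
For a fixed $I$, condition on $(f_i)_{i\in I}$. By admissibility, \eqref{eq:compress} has probability at most $p^{t-|I|}$. With $u=t/k=\lceil6\log(1/p)\rceil$, a union bound gives
\[
\bP\Big(\bigcap_{i\le t}A_i\ne\emptyset\Big)\le(eu)^kp^{t-k}=\big(p\,(eu/p)^{1/u}\big)^t\le(3p/2)^t .
\]
The last step uses $u\ge21$, which gives $(1+\log u)/u+\log(1/p)/u\le1/5+1/6<\log(3/2)$.

At least $\binom Dt$ of the $t$-element subfamilies of $A_1,\dots,A_L$ have a common point. By Jensen's inequality and symmetry,
\[
\Big(\frac{\bE(D-t)_+}{L}\Big)^t\le\bE\Big[\Big(\frac{(D-t)_+}{L}\Big)^t\Big]\le\frac{\bE\binom Dt}{\binom Lt}\le(3p/2)^t .
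\]
Hence $\bE D/L\le t/L+3p/2\le\da/4+3\da/4=\da$. \qed

\section{Proofs for Main Results}

\subsection{Proof of Theorem~\ref{thm:point}}\label{app:point}

Assume $\sigma>0$. In this proof put $u=4\eps$, $r=8u$ and $\gamma=\lambda(4r)^{\kappa-1}\le1/2$. Define $\Theta$ and $h_\theta$ as in~\eqref{eq:noisy} with these values. By the packing bound, $\bB(0,1/4)$ contains $M=\lceil2/\da\rceil$ centers $c_j$ at mutual distances greater than $8\ea$. Let
\[
f_{j,\theta}(x)=\max\{h_\theta(x-c_j),\ \|x-c_j\|-r\}.
\]
This function is convex and $1$-Lipschitz, with minimum $0$ at $c_j+\theta$. At distance $\tau\le4r$ from the minimizer, it is at least $\gamma\tau\ge\lambda\tau^\kappa$. At distance $\tau>4r$, it is at least $\tau/2\ge\lambda\tau^\kappa$. So it belongs to $\cF$. The separation of the centers makes the uniform prior admissible.

An output with point error below $\eps=u/4$ identifies $\theta$. The Fano argument of Appendix~\ref{app:local} and the proof of Lemma~\ref{lem:list} therefore apply, with $N$ given by~\eqref{eq:N}. They show that $J$ belongs to $S=\{j:T_j\ge N\}$ with probability at least $1/4$. The adversary outputs $c_j$ for a uniform $j\in S$. Since $|S|\le T/N$ and $u\le\ea$, he succeeds with probability at least $N/(4T)$. Thus $T\ge N/(4\da)$. Substituting $\gamma=\lambda(128\eps)^{\kappa-1}$ completes the proof. \qed

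\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph{Accuracy and privacy.}
Copy $J$ is an ordinary run of $\mathcal A_0$ on $f$, so the protocol is accurate for every $f\in\cF$. It makes $LT_0$ queries.

Now let $f\sim\pi$ and write $f_J=f$. Conditionally on any value of $J$, the $L$ pairs formed by $f_i$ and the transcript of copy $i$ are independent and have the same law. This law does not depend on $J$. Hence $J$ is independent of these pairs and of the adversary's randomness, and so it is independent of $(f_1,\dots,f_L,\Xa)$. By Lemma~\ref{lem:depth},
\[
\bP\big(\err(\Xa,f)\le\ea\big)=\frac1L\,\bE\big|\{i:\err(\Xa,f_i)\le\ea\}\big|\le\frac{\bE D}{L}\le\da .
\]

\paragraph{The subroutine.}
The bounds on $T_0$ are standard. For $\sigma=0$, the center of gravity method has error at most $2(1-1/e)^{T_0/d}$ on a convex function whose range has length at most one~\cite[Theorem 2.1]{Bu}.

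For general $\sigma$, we restart stochastic gradient descent as in~\cite{HK,RS}. The noisy gradients have second moment at most $G^2=1+d\sigma^2$. Suppose the current point $x$ has expected function error at most $2\beta$. Concavity of $\rho^2$ gives $\bE\|x-x_f^*\|^2\le\rho(2\beta)^2$. Run $n=\lceil4G^2H(2\beta)\rceil$ projected steps of size $\rho(2\beta)/(G\sqrt n)$ and average the iterates. The expected error is then at most $G\rho(2\beta)/\sqrt n\le\beta$.

Apply this with $\beta=1/2,1/4,\dots$ until $\beta\le\eps/4$. Markov's inequality gives $\eps$-accuracy. By~\eqref{eq:H}, the stage lengths sum to at most $CG^2H(\eps)$. For point error, run the same method to function error $\lambda\eps^\kappa$, and note that $H(\lambda\eps^\kappa)=1/(\lambda^2\eps^{2\kappa-2})$. \qed

\end{document}
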